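# Graphs of Degree Three and the Dimension Bound of Distance Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barvinok proved that a weighted graph with $k$ edges which is realizable in some Euclidean space is realizable in dimension $[(\sqrt{8k+1}-1)/2]$. The bound is attained by complete graphs. We prove that it is attained, up to an absolute additive constant, by graphs of maximum degree three. The same holds for the dimension in which the image of the rigidity map becomes convex. We also prove that graphs of maximum degree three and arbitrarily large fixed girth attain the bound asymptotically, and that planar graphs of maximum degree three may need dimension $\sqrt k-O(1)$. The examples are assembled from electrical networks whose response matrices cancel up to a matrix that is controlled by few edges.

## 1. Introduction. Main Results

We study how many dimensions a sparse system of distance constraints can require. Let $G=(V,E)$ be a graph with nonnegative weights $\rho_e$ on its edges. A *realization* in $\mathbb R^d$ is a map $p:V\to\mathbb R^d$ such that $\|p(u)-p(v)\|=\rho_{uv}$ for every edge $uv$. As in [14], let $\operatorname{ed}(G)$ be the least $d$ such that every weighting of $G$ which has a realization in some dimension has one in $\mathbb R^d$. For a graph with $k$ edges, Barvinok [1, Corollary 1.4] proved that

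$$\operatorname{ed}(G)\le\beta(k):=\left[\frac{\sqrt{8k+1}-1}{2}\right]=\sqrt{2k}+O(1),\tag{1.1}$$

where $[\cdot]$ is the integer part. Equality holds for complete graphs. He later showed that for $k=d(d+1)/2$ with $d\ge2$, it holds for no other graph without isolated vertices [2].

One motivation of [1] is the geometry of molecules, where the valences are small. It is natural to expect a smaller constant than $\sqrt2$ for such graphs, and the lower bounds that we know of point the same way. They come from two sources.

The first is that $\operatorname{ed}$ is monotone under taking minors [3]. In a graph of maximum degree three, each branch set of a $K_N$ minor contains at least $N-4$ edges, so $k\ge 3N^2/2-O(N)$. Hence complete minors certify at most $\sqrt{2k/3}+O(1)$ dimensions.

The second is the family of planar triangular grids of Colin de Verdière [5]. With $3d(d+1)/2$ edges such a grid needs dimension $d$ (see [10]). This again gives $\sqrt{2k/3}+O(1)$.

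Our main result shows that bounding the degrees saves only a bounded number of dimensions.

**(1.2) Theorem.** *There is an absolute constant $C$ such that for every $k$ some graph $G$ with at most $k$ edges and maximum degree at most three satisfies*
$$\operatorname{ed}(G)\ge\beta(k)-C.$$

Degree three is the least possible, since paths and cycles have $\operatorname{ed}\le2$. The graphs of Theorem 1.2 consist mostly of hexagons, but short cycles are not needed for the leading term.

**(1.3) Theorem.** *Let us fix $g\in\mathbb N$ and $\varepsilon>0$. For every sufficiently large $k$ some graph $G$ with at most $k$ edges, maximum degree at most three, and girth at least $g$ satisfies*
$$\operatorname{ed}(G)\ge(1-\varepsilon)\sqrt{2k}.$$

The method also improves on the triangular grids.

**(1.4) Theorem.** *There is an absolute constant $C$ such that for every $k$ some planar graph $G$ with at most $k$ edges and maximum degree at most three satisfies $\operatorname{ed}(G)\ge\sqrt k-C$.*

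Our constructions use some edges of length zero. This is inessential. The weightings realizable in a given dimension form a closed set, so a small perturbation of the points gives positive weights that need the same dimension.

Finally, we turn to convexity. The *rigidity map* $\varphi_G:\mathbb R^{|V|\times d}\to\mathbb R^E$ sends a configuration to its squared edge lengths. By [1, Corollary 1.8], the image $\varphi_G(\mathbf B)$ of the unit ball is convex for $d\ge\beta(k)$.

**(1.5) Corollary.** *For the graphs of Theorem 1.2, the set $\varphi_G(\mathbf B)$ is not convex whenever $1\le d<\beta(k)-C$.*

*Proof.* If $\varphi_G(\mathbf B)$ is convex, then so is the cone that it generates, which is the whole image of $\varphi_G$. The vector of squared edge lengths of any configuration is the sum of such vectors for its coordinate projections, so it lies in this cone. Hence $\operatorname{ed}(G)\le d$. $\square$

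## 2. The Idea of the Proof. Electrical Networks

A *framework* is a graph together with a configuration of its vertices, not necessarily distinct, and is weighted by its edge lengths. It is *universally rigid* if all its realizations, in all dimensions, have the same pairwise distances. If a universally rigid framework affinely spans $\mathbb R^d$, then its graph has $\operatorname{ed}\ge d$.

To approach (1.1), almost every edge must give a new linear equation on a $d\times d$ Gram matrix. Thus we cannot spend separate edges on keeping each vertex in place, as the branch sets of a minor do. Instead, a single energy inequality will keep almost all the vertices in place at once. The use of energy to prove uniqueness of a realization goes back to Connelly [7].

**(2.1) Auxiliary Edges.** Our frameworks have a vertex $o$ at the origin and a list of *base vertices*, whose positions are the rows of a matrix $P$. We translate any other realization so that $o$ is at the origin, let $P'$ be the corresponding matrix, and put
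$$Y=P'P'^{\,T}-PP^T.$$
We write $W_n$ for the space of real symmetric $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{Tr}AB$. We often identify a vertex with its position.

Joining $o,u,v$ pairwise *fixes* the inner product of $u$ and $v$ in every realization. Next, we have
$$\|w-\lambda u-(1-\lambda)v\|^2=\lambda\|w-u\|^2+(1-\lambda)\|w-v\|^2-\lambda(1-\lambda)\|u-v\|^2.$$
Hence a relation $w=\lambda u+(1-\lambda)v$ among three pairwise adjacent vertices holds in every realization. Taking $v=o$ gives multiples, and taking $\lambda=1/2$ gives midpoints. So with $O(j)$ edges we can *construct* a new vertex which, in every realization, is a prescribed linear combination of $j$ given vertices.

The edges used for fixing and constructing are called *auxiliary*.

**(2.2) Networks.** A *network* $\Gamma$ is a graph with positive conductances $\gamma_e$ and $b$ distinguished *boundary vertices*, at least one in each component. The other vertices are *interior*.

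Among all extensions $u$ of boundary values $f\in\mathbb R^b$, exactly one minimizes the energy $\sum_{vw\in E}\gamma_{vw}(u(v)-u(w))^2$. It is the *harmonic* extension, characterized by $\sum_w\gamma_{vw}(u(v)-u(w))=0$ at each interior vertex $v$. Its difference along an oriented edge $e$ is $h_e^Tf$ for some vector $h_e\in\mathbb R^b$ independent of $f$. Its energy is $f^T\Lambda f$, where
$$\Lambda=\sum_e\gamma_eh_eh_e^T$$
is the *response matrix*. Since the extension is a minimizer, $\partial\Lambda/\partial\gamma_e=h_eh_e^T$. Therefore
$$J(\Gamma)=\operatorname{span}\{h_eh_e^T\}\subset W_b$$
is the image of the differential of the map $\gamma\mapsto\Lambda$.

To *attach $\Gamma$ along a matrix $M$*, we use as its boundary vertices base or constructed vertices representing the rows of $MP$. We add the interior vertices, placing them harmonically in each coordinate, and then the edges of $\Gamma$.

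**(2.3) Lemma.** *Suppose that networks $\Gamma_a$ with responses $\Lambda_a$ are attached along matrices $M_a$, and let $K=\sum_aM_a^T\Lambda_aM_a$. If a realization satisfies $\langle K,Y\rangle=0$, then it is harmonic on each $\Gamma_a$, and*
$$\langle M_a^TLM_a,Y\rangle=0\qquad\text{for all }a\text{ and all }L\in J(\Gamma_a).$$

*Proof.* The energy $\sum_{e\in\Gamma_a}\gamma_e\rho_e^2$ is the same in all realizations. In the original one it equals $\langle\Lambda_a,M_aPP^TM_a^T\rangle$. In the new one it is at least $\langle\Lambda_a,M_aP'P'^{\,T}M_a^T\rangle$, with equality only for the harmonic extension. Hence $\langle M_a^T\Lambda_aM_a,Y\rangle\le0$ for every $a$.

These numbers sum to zero, so they all vanish and the realization is harmonic. The vector of an edge $e$ of $\Gamma_a$ is then $h_e^TM_aP'$. Comparing its length with the original one gives $\langle M_a^Th_eh_e^TM_a,Y\rangle=0$. $\square$

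Under the conclusion of the lemma, every vertex is the same linear combination of the base vertices as in the original framework. So universal rigidity follows once we show that $Y=0$ in every realization.

We also need three local operations. The last is the usual way of crossing wires in a planar linear circuit.

**(2.4) Lemma.** *The following operations preserve universal rigidity and the affine span.*

(a) *Subdividing an edge, with the new vertices placed at one of its ends.*

(b) *Replacing a vertex of degree $\delta>3$ by a path of $\delta-2$ coincident vertices of degree three. This adds $\delta-3$ edges, does not decrease the girth, and can be done preserving planarity.*

(c) *Removing a crossing from a drawing of the graph, at the cost of $O(1)$ edges.*

*Proof.* Parts (a) and (b) hold because the ends of an edge of length zero coincide in every realization.

For (c), we first subdivide so that the crossing edges $uu'$ and $vv'$ have length zero and are drawn in a small disc around the crossing. We delete these two edges. We add a vertex $w=(u+v)/2$, drawn at the crossing and joined to $u,v,u',v'$, and we add the edges $uv$, $vu'$, $uv'$ around it. The new edges do not cross. The three resulting triangles force $w=(u+v)/2$, $u'=2w-v=u$, and $v'=2w-u=v$. $\square$

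## 3. Networks of Degree Three

A network is *circular planar* if it is embedded in a disc with exactly its boundary vertices on the boundary circle. We number these vertices cyclically. Such a network is *well connected* if, whenever distinct boundary vertices $p_1,\dots,p_m,q_m,\dots,q_1$ occur in this cyclic order, there are disjoint paths from $p_i$ to $q_i$ containing no other boundary vertices.

A *full arrangement* consists of $t$ simple arcs in a disc, meeting the boundary circle exactly at their $2t$ distinct ends, such that any two meet exactly once, in a crossing, and no three are concurrent. Let us color its regions black and white so that the color changes across every arc. The *graph of the arrangement* has a vertex for each black region and an edge for each crossing, joining the two black regions there. It is circular planar, with $t(t-1)/2$ edges and $t$ boundary vertices.

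The following is a basic result on planar networks, due to Colin de Verdière, Gitler, and Vertigan and to Curtis, Ingerman, and Morrow.

**(3.1) Proposition** ([4], [6], [8]; see also [13]). *Let $t\ge3$, and let $L_t\subset W_t$ be the space of matrices with zero row sums. The responses of all well-connected circular planar networks with $t$ boundary vertices form an open subset $\mathcal P_t$ of $L_t$. For the graph of any full arrangement of $t$ arcs, the map $\gamma\mapsto\Lambda$ is a diffeomorphism from the set of positive conductances onto $\mathcal P_t$.*

In particular, such a graph has $J=L_t$ for every choice of conductances. We now choose an arrangement in which almost all black regions are triangles. It is a piecewise linear version of the arrangement of Füredi and Palásti [11].

**(3.2) Lemma.** *For every $t\ge3$ there is a full arrangement of $t$ arcs whose graph $H_t$ satisfies $\sum_v\max(\deg v-3,0)=O(t)$.*

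*Proof.* Consider the triangle
$$T=\{(a,b,c)\in\mathbb R^3:\ a+b+c=0,\ \ a\ge b\ge c\ge a-t\}.$$
Reduction modulo $t$ identifies $T$ with the space of unordered triples in $\mathbb R/t\mathbb Z$ with sum zero. Indeed, the lifts of a triple satisfying the inequalities form one orbit of the map $(a,b,c)\mapsto(c+t,a,b)$, and exactly one of them has sum zero. The boundary $\partial T$ consists of the triples with a repeated element.

For $i=0,\dots,t-1$ put $\alpha_i=i+\frac12$, and let $\ell_i$ be the set of triples $\{\alpha_i,x,-\alpha_i-x\}$. This set is a circle modulo a reflection, so it is a simple arc. Its ends are given by $2x=-\alpha_i$ and lie on $\partial T$. It touches $\partial T$ at just one other point, namely $\{\alpha_i,\alpha_i,-2\alpha_i\}$.

For $i\ne j$, the only common point of $\ell_i$ and $\ell_j$ is $\{\alpha_i,\alpha_j,-\alpha_i-\alpha_j\}$. Its third element is an integer, so this point is interior and lies on no third arc. Near it the two arcs are level lines of different coordinates, so they cross. After attaching a small half-disc to $T$ at each touching point, we get a full arrangement.

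The union of the arcs is cut out by the lines on which some coordinate lies in $\frac12+\mathbb Z$. These lines tile the plane $a+b+c=0$ by triangles and hexagons, and every side separates a triangle from a hexagon. We color the triangles black. The two cells joined by an attached half-disc have the same color, so this is a proper coloring of the arrangement. Every black cell that avoids $\partial T$ gives a vertex of degree three. Only $O(t)$ cells meet $\partial T$, and the estimate follows. $\square$

Let $S$ be the $t\times t$ cyclic shift matrix, and put
$$D=I-S,\qquad Z=D^TD=2I-S-S^{-1}.$$
The next lemma rests on Stieltjes' continued fraction, whose connection with layered networks is developed in [12].

**(3.3) Lemma.** *For any positive numbers $m(1),\dots,m(t)$, the matrix*
$$\sum_{s=1}^tm(s)\,Z(Z+sI)^{-1}$$
*is the response of $H_t$ with suitable positive conductances.*

*Proof.* Let $F(z)=\sum_{j=1}^\ell m_jz/(z+s_j)$, with $m_j>0$ and distinct $s_j>0$. This function increases between its poles. It has $\ell$ simple zeros $z_j$, namely $0$ and one between any two consecutive poles. Hence
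$$\frac1{F(z)}=r+\frac1{R(z)},\qquad \frac1{R(z)}=\sum_{j=1}^\ell\frac{a_j}{z-z_j},\qquad r,a_j>0.$$
The last sum decreases between its poles and has $\ell-1$ simple zeros, all negative. So $R(z)/z$ has $\ell-1$ negative poles with positive residues, and a positive limit $c$ at infinity. Thus
$$F=\frac R{1+rR},\qquad R(z)=cz+\widetilde F(z),$$
where $\widetilde F$ has the same form as $F$, with $\ell-1$ terms.

Joining consecutive boundary vertices of a network by edges of conductance $c$ adds $cZ$ to its response. Attaching an edge of conductance $1/r$ at each boundary vertex, and taking the free ends as the new boundary, changes a response $\Lambda$ into $\Lambda(I+r\Lambda)^{-1}$. By induction, $F(Z)$ is the response of a network formed by $\ell$ concentric cycles and $t$ spokes.

For $\ell=t$ this network is well connected. Indeed, we join $p_i$ to $q_i$ through their spokes and the $(m+1-i)$th cycle from the boundary, along the arc that passes the spokes of $p_m$ and $q_m$. So the given matrix lies in $\mathcal P_t$, and Proposition 3.1 applies. $\square$

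The remaining two lemmas serve Theorem 1.3, whose proof does not use Proposition 3.1. The first uses harmonic functions vanishing on a half-plane, as Curtis and Morrow [9] did for the square lattice.

**(3.4) Lemma.** *For any $g\in\mathbb N$ and $\eta>0$ there is a network $\Gamma$ of maximum degree three and girth at least $g$, with $\kappa$ edges and $b\le\eta\kappa$ boundary vertices, such that $\dim J(\Gamma)=\kappa$.*

*Proof.* Let $\Gamma_0$ be a large hexagonal piece of the honeycomb lattice, with its vertices of degree two as the boundary. Since free groups are residually finite, $\Gamma_0$ has a finite covering $\Gamma$ of girth at least $g$. We give $\Gamma$ unit conductances and the lifted boundary. Then $b/\kappa$ is the same as for $\Gamma_0$, so it is at most $\eta$ if the piece is large.

The covering is given by a permutation on each oriented edge. We extend it to the whole lattice, using the identity on all other edges.

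A *zigzag* is a two-way infinite path of the lattice whose edge midpoints lie on a straight line. Every edge lies on two zigzags. Let us fix a zigzag, one side of its line, and one of its lifts. We claim that there is a harmonic function $u$ on the infinite covering such that:

- $u$ vanishes over the opposite side of the line;
- its difference along every edge of the chosen lift is nonzero;
- $u$ vanishes on the other lifts of the zigzag.

To see this, draw the zigzag horizontally with the chosen side above it. Put $u=0$ over everything below the line. On the upper vertices of the chosen lift give $u$ the alternating values $\pm1$, and on those of the other lifts put $u=0$. Then $u$ is harmonic below the line.

Now proceed upward through the parallel zigzags. Harmonicity at the upper vertices of one zigzag determines $u$ at the lower vertices of the next. Harmonicity at those vertices prescribes the sums of consecutive upper values, and these equations can be solved along each lifted path. This proves the claim.

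Suppose that $\sum_e\lambda_eh_eh_e^T=0$ is a nontrivial relation. Then
$$\sum_{e\in\Gamma}\lambda_e\,(\delta_eu)(\delta_eu')=0\tag{3.4.1}$$
for all harmonic $u,u'$, where $\delta_e$ is the difference along $e$. Choose a linear height function on the plane that is nonconstant on the line of every zigzag. Let $e$ be an edge with $\lambda_e\ne0$ whose projected midpoint is as high as possible.

The two lines through this midpoint bound a closed sector whose apex is its unique lowest point. Take $u,u'$ from the claim for these two lines, the sides containing the sector, and the lifts containing $e$. The product of their differences is nonzero on $e$. It vanishes on the other edges with the same projection, and on all edges whose projected midpoints are outside the sector. So (3.4.1) has exactly one nonzero term, a contradiction. $\square$

**(3.5) Lemma.** *Let $J\subset W_b$ be a subspace of dimension $\kappa\ge1$, and let $n\ge b$. There are $b\times n$ matrices $A_1,\dots,A_m$ such that $m\kappa\le n(n+1)/2$ and $\sum_\nu A_\nu^TJA_\nu$ has codimension at most $bn$ in $W_n$.*

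*Proof.* We first show by induction on $b$ that if a subspace $\mathcal U\subset W_n$ has dimension greater than $(b-1)n$, then $U\mapsto AUA^T$ maps $\mathcal U$ onto $W_b$ for generic $A$. It suffices to find one such $A$. The case $b=1$ is clear.

For $b\ge2$, choose $x\in\mathbb R^n$ generic, so that $r=\dim\mathcal Ux$ is maximal and $x$ is not orthogonal to $\mathcal Ux$. Put $\mathcal U_0=\{U\in\mathcal U:Ux=0\}$. The image of every $U\in\mathcal U_0$ lies in $\mathcal Ux$, since otherwise a small perturbation of $x$ would increase $r$. Hence $\dim\mathcal U\le r+r(r+1)/2$, which forces $r\ge b$.

We take $x$ as the first row of $A$ and choose the other rows generically. Then the first row of $AUA^T$ takes every value as $U$ ranges over $\mathcal U$. Since $\dim\mathcal U_0>(b-2)n$, the induction hypothesis shows that $\mathcal U_0$ yields every symmetric matrix with zero first row. This proves the assertion.

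Now we choose the $A_\nu$ successively. As long as the orthogonal complement $\mathcal U$ of the current sum has dimension greater than $bn$, we take $A$ as above. If $A^TLA$ lies in the current sum, then $L$ is orthogonal to $A\,\mathcal UA^T=W_b$, so $L=0$. Each step therefore increases the dimension by exactly $\kappa$. $\square$

## 4. Proofs and Final Remarks

*Proof of Theorem 1.2.* Let $t\ge3$. The base vertices are $x_0,\dots,x_{t-1},y_0,\dots,y_{t-1}$, where $x_0=y_0=o$ and the others form an orthonormal basis of $\mathbb R^{2t-2}$. We fix the inner product of any two base vertices whose indices are at distance at most two modulo $t$. We also fix $\langle x_1,y_j\rangle$ for all $j$.

We attach four copies of $H_t$ along the $t\times2t$ matrices
$$M_1=(D\ \ 0),\qquad M_2=(0\ \ D),\qquad M_3=(I\ \ I),\qquad M_4=(I\ \ Z).$$
Each row has at most four nonzero entries, so there are $O(t)$ auxiliary edges in all. By Lemma 3.3 we may choose the responses to be $\Lambda_a=\sum_{s=1}^tm_a(s)Z(Z+sI)^{-1}$, where
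$$m_1(s)=1+1/s,\qquad m_2(s)=1+s,\qquad m_3(s)=s,\qquad m_4(s)=1.$$

The reason for this choice is the identity
$$\begin{pmatrix}m_1z+m_3+m_4&m_3+m_4z\\ m_3+m_4z&m_2z+m_3+m_4z^2\end{pmatrix}=(z+s)\begin{pmatrix}1+1/s&1\\1&1+z\end{pmatrix}.$$
Since $D$ commutes with $Z$ and $D^TD=Z$, all the denominators cancel:
$$K=\sum_{a=1}^4M_a^T\Lambda_aM_a=\sum_{s=1}^t\begin{pmatrix}(1+1/s)Z&Z\\ Z&Z+Z^2\end{pmatrix}.$$
Every nonzero entry of $K$ corresponds to an inner product that we have fixed. Hence $\langle K,Y\rangle=0$ in every realization.

Let $U\subset\mathbb R^t$ be the hyperplane of vectors with coordinate sum zero. Since $J(H_t)=L_t$, Lemma 2.3 gives
$$u^TM_aYM_a^Tu=0\qquad\text{for all }u\in U,\ a=1,\dots,4.\tag{$*$}$$
We write $Y$ in $t\times t$ blocks $Y_{11},Y_{12},Y_{12}^T,Y_{22}$. In each block, row $0$ and column $0$ vanish. Evaluating on the vectors $e_i-e_0$ shows that a block is zero as soon as its bilinear form vanishes on $U\times U$. Since $D^TU=U$, the cases $a=1,2$ of $(*)$ give $Y_{11}=Y_{22}=0$.

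Let $N:U\to U$ be the operator representing the form $Y_{12}$ on $U$. The cases $a=3,4$ now say that $N$ and $NZ$ are skew-symmetric. Hence $N$ commutes with $Z$. Each eigenspace of $Z$ in $U$ is either a line or a plane on which $S$ acts as a rotation. A skew-symmetric operator on such a space commutes with $S$, so $NS=SN$.

Since the products $\langle x_1,y_j\rangle$ are fixed, $N(e_1-e_0)=0$. The shifts of $e_1-e_0$ span $U$, so $N=0$. Thus $Y=0$, and the framework is universally rigid.

By Lemma 3.2, splitting all vertices of degree greater than three as in Lemma 2.4(b) adds $O(t)$ edges. We obtain a graph of maximum degree three with $2t(t-1)+O(t)$ edges and $\operatorname{ed}\ge2t-2$.

Given $d\ge1$, we take $t=\max(3,\lceil d/2\rceil+1)$. Then $\operatorname{ed}\ge d$, and for a suitable absolute integer $C$ the number of edges is at most
$$\frac{d(d+1)}2+Cd\le\frac{(d+C)(d+C+1)}2 .$$
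For $d=\beta(k)-C$ this is at most $k$. If $\beta(k)\le C$, there is nothing to prove. $\square$

*Proof of Theorem 1.3.* We choose a large integer $c$. Then we choose a network $\Gamma$ from Lemma 3.4 with $cb/\kappa$ small, and then an integer $w$ such that $n=cw$ is much larger than $b$. Let $\Lambda$ be the response of $\Gamma$, and let $A_1,\dots,A_m$ be given by Lemma 3.5 for $J(\Gamma)$. We select at most $bn$ matrix positions so that the only matrix in $W_n$ which is orthogonal to $\sum_\nu A_\nu^TJ(\Gamma)A_\nu$ and vanishes in these positions is zero.

Let $q\ge c$ be a prime and put $d=qn$. The base vertices form an orthonormal basis of $\mathbb R^d$, indexed as
$$x_{i,\alpha,r},\qquad 0\le i<c,\quad\alpha\in\mathbb F_q,\quad1\le r\le w.$$
For each of the $q^2$ affine functions $\lambda:\mathbb F_q\to\mathbb F_q$, let $P_\lambda$ be the matrix with the $n$ rows $x_{i,\lambda(i),r}$. Let $Y_\lambda$ be the corresponding principal submatrix of $Y$. For every $\lambda$ and $\nu$ we attach a copy of $\Gamma$, with new boundary vertices at the rows of $A_\nu P_\lambda$.

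Each of these boundary vertices is a sum of $c$ partial sums, one for each $i$. A partial sum depends only on $i$, $\lambda(i)$, $\nu$, and the row. We construct each partial sum just once. After that, each boundary vertex costs $O(c)$ edges.

We also construct the $n$ vertices $\sigma_{i,r}=\sum_\alpha x_{i,\alpha,r}$, and we fix:

1. all inner products of base vertices with the same index $i$;
2. all inner products of the vertices $\sigma_{i,r}$;
3. for every $\lambda$, the entries of $P_\lambda P_\lambda^T$ in the selected positions.

For $i\ne j$, the pair $(\lambda(i),\lambda(j))$ takes each value in $\mathbb F_q^2$ exactly once. Hence $\sum_\lambda Y_\lambda=0$ in every realization: the diagonal blocks vanish by item 1, and the other blocks by item 2. Therefore
$$\langle K,Y\rangle=\Big\langle\sum_\nu A_\nu^T\Lambda A_\nu,\ \sum_\lambda Y_\lambda\Big\rangle=0.$$
By Lemma 2.3 and item 3, every $Y_\lambda$ is zero. Together with item 1 this gives $Y=0$, so the framework is universally rigid.

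The copies of $\Gamma$ are vertex-disjoint and contain
$$q^2m\kappa\le(1+1/n)\,d^2/2$$
edges. Item 1 uses $O(d^2/c)$ auxiliary edges, the boundary vertices use $O(q^2mbc)$, and item 3 uses $O(q^2bn)$. The partial sums, the vertices $\sigma_{i,r}$, and item 2 use a number of edges that grows only linearly with $q$. So, as $q\to\infty$, the number of auxiliary edges is
$$d^2\cdot O\!\left(\frac1c+\frac{cb}\kappa+\frac bn\right)+o(d^2),$$
with an absolute implied constant.

We subdivide each auxiliary edge into $g$ edges, which makes the girth at least $g$. Then we split the vertices of degree greater than three. This adds at most two edges for each original auxiliary edge. With the parameters chosen in the order above, the resulting graph has at most $(1+\varepsilon)d^2/2$ edges for all large $q$, and it has $\operatorname{ed}\ge d$.

Given $k$, we take the largest prime $q$ with $(1+\varepsilon)(qn)^2/2\le k$. The ratio of consecutive primes tends to one, so $d\ge(1-\varepsilon)\sqrt{2k}$ for large $k$. $\square$

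*Proof of Theorem 1.4.* The base vertices are $x_0=o$ and an orthonormal basis $x_1,\dots,x_{t-1}$ of $\mathbb R^{t-1}$. We join them in a cycle. We attach two copies of $H_t$, along $D$ and along $I$, with the responses given by Lemma 3.3 for $m(s)=1$ and $m(s)=s$, respectively. Then
$$K=\sum_{s=1}^t(Z+sI)\,Z(Z+sI)^{-1}=tZ.$$
The edges of the cycle give $\langle Z,Y\rangle=0$. By Lemma 2.3, the second network makes $Y$ orthogonal to $L_t$. Row $0$ of $Y$ vanishes, so $Y=0$ and the framework is universally rigid.

To keep the auxiliary edges local, we use $t$ copies $o_i$ of the origin, joined to one another in a cycle and to $x_0$ by edges of length zero. Only $o_0$ is joined to $x_0$. We construct the difference $x_i-x_{i+1}$ from $o_i,x_i,x_{i+1}$.

We draw these edges and the cycle in an annulus divided into $t$ sectors, with the $x_i$ on the inner circle and the differences on the outer circle. Each sector contains $O(1)$ vertices and each edge stays within two adjacent sectors, so the drawing can be made with $O(t)$ crossings. The two networks are drawn in the two components of the complement of the annulus.

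By Lemma 2.4(c) and then Lemma 2.4(b), we obtain a planar graph of maximum degree three with $t^2+O(t)$ edges and $\operatorname{ed}\ge t-1$. It remains to take $t=[\sqrt k]-C'$ for a large absolute integer $C'$. For the finitely many $k$ with $t<3$, the theorem holds after enlarging $C$. $\square$

**(4.1) Rigidity.** By (1.1), a universally rigid framework spanning $\mathbb R^d$ has at least $d(d+1)/2$ edges. For every even $d\ge4$, the proof of Theorem 1.2 gives one with only $O(d)$ edges more, some of length zero, in which each vertex meets at most three edges. Its graph becomes planar after $O(d)$ edges are deleted.

**(4.2) Open Questions.** We have not determined the best constant in Theorem 1.2, and we do not know whether the error in Theorem 1.3 can be made bounded for fixed $g$. For planar graphs, Theorem 1.4 and (1.1) place the coefficient of $\sqrt k$ between $1$ and $\sqrt2$. We do not know its value.
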